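\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{mathtools,amssymb,pifont,enumerate,hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\F}{{\scriptscriptstyle\mathsf{F}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Generalized matrix nearness in Schatten norms at the optimal rate}
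\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the Schatten norm $\norm{A-BXC}_p$, $1<p<\infty$, can be minimized under a convex constraint on $X$ by a reweighted least squares iteration that converges linearly, whatever the ranks and condition numbers of $B$ and $C$. If $A$ is $m\times n$ and $r=\min(m,n)$, relative error $\varepsilon$ is reached after $O_p\bigl(r^\gamma\log^{1-\gamma}(1/\varepsilon)+\log(1/\varepsilon)\bigr)$ weighted Frobenius nearness problems, where $\gamma=\abs{p-2}/(2p+\abs{p-2})<1/3$. This carries the linear convergence theorem of Li--Lim beyond the Frobenius norm and full rank data, where the method of Wang--Li--Lim has a sublinear guarantee. For $p\ne2$ and $\varepsilon\ge e^{-r}$ we prove a matching lower bound for all deterministic methods, even those that use arbitrary positive definite weights. For Toeplitz, Hankel, and circulant constraints, each step takes cubic time up to logarithmic factors.
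\end{abstract}

\maketitle

\section{Introduction}

In \cite{LL}, Li and Lim gave an iterative solution to the Frobenius case $p=2$ of the generalized matrix nearness problem
\begin{equation}\label{eq:pro}
\rho_*\coloneqq\min_{X\in\cS}\;\norm{A-BXC}_p,
\end{equation}
where $A\in\mathbb{R}^{m\times n}$, $B\in\mathbb{R}^{m\times m'}$, $C\in\mathbb{R}^{n'\times n}$, the set $\cS\subseteq\mathbb{R}^{m'\times n'}$ is nonempty, closed, and convex, and $\norm{\,\cdot\,}_p$ is the Schatten $p$-norm. Their main convergence theorem states that if $B$ has full column rank and $C$ has full row rank, then each iteration divides the squared error by at least $1+1/(\kappa_2(B)\kappa_2(C))$. Sharp constants for splitting methods of this type are in \cite{GB}. Wang, Li, and Lim \cite{WLL} reached the other Schatten norms by solving a Frobenius instance of \eqref{eq:pro} at every step. They proved global convergence at a sublinear rate and pointed out that they could not retain the linear one.

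We recover it by putting weights in the Frobenius subproblem. A \emph{weighted projection} will mean the solution of
\begin{equation}\label{eq:wp}
\min_{X\in\cS}\;\ip{A'-BXC}{\cW^{\pm1}(A'-BXC)},\qquad \cW(E)=PE+EQ,
\end{equation}
for a matrix $A'$ and symmetric positive definite matrices $P,Q$ of our choice. Write
\[
r=\min(m,n),\qquad L=\log\frac1\varepsilon,\qquad s=\max\Bigl(p,\frac{p}{p-1}\Bigr),\qquad \gamma=\frac{s-2}{3s-2}=\frac{\abs{p-2}}{2p+\abs{p-2}}.
\]
For every $p\in(1,\infty)$ other than $2$ we establish the following.
\begin{dingautolist}{192}
\item Linear convergence: a feasible $X$ with $\norm{A-BXC}_p\le(1+\varepsilon)\rho_*$ is found with
\begin{equation}\label{eq:count}
O(r^\gamma L^{1-\gamma}+L)
\end{equation}
weighted projections (Theorem~\ref{thm:lin}). No rank assumption and no initial guess are needed. The bound does not involve $A$, $B$, $C$, or $\cS$, and the asymptotic rate depends on $p$ alone.
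\item Optimality: for $L\le r$, no deterministic method beats \eqref{eq:count} by more than a constant factor, even if it may replace $\cW^{\pm1}$ by any positive definite operator (Theorem~\ref{thm:low}).
\item Necessity of weights: a deterministic method restricted to unweighted subproblems needs $\Omega\bigl(\min\{r,\varepsilon^{-(s-2)/(s+2)}\}\bigr)$ of them (Theorem~\ref{thm:unw}).
\item Cost: for $n\times n$ data and Toeplitz, Hankel, or circulant $X$, a step takes $O(n^3)$ operations if $p>2$ and $O(n^3\log^2n)$ if $p<2$ (Section~\ref{sec:proj}).
\end{dingautolist}
The unit of work in \eqref{eq:count} is a constrained least squares problem, as in \cite{WLL}, and for a general $\cS$ it is more expensive than the ordinary projection used in \cite{LL}. For $p=2$ one such step is the whole problem, and we do not improve the number of ordinary projections needed in that case.

The closest earlier results concern $\ell_p$ regression, which is the case of diagonal residuals. For affine constraints the exponent $\gamma$ was obtained there by Adil, Kyng, Peng, and Sachdeva \cite{AKPS}, with at least a full factor of $L$; see also \cite{ENV,JLS}. We borrow several ideas from this literature. The bound \eqref{eq:two} below is a noncommutative form of the refinement inequality in \cite{AKPS}. The smoothing, and the homotopy in its parameter, come from \cite{BCLL}. Penalizing an overly long step is the width reduction of \cite{CKMST}. In addition, serious and null steps are taken from bundle methods \cite{Kiw}, and our accounting for null steps is a be-the-leader argument \cite{KV}. Weights of the form $\cW^{-1}$ appear in low-rank recovery \cite{KS,KMS}, where linear rates are proved under assumptions on the measurements. The lower bounds use a resisting oracle \cite{NY}. We know of no earlier lower bound with exponent $\gamma$ for methods that may reweight arbitrarily.

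Our one standing assumption is that the set of residuals $\cR\coloneqq\{A-BXC:X\in\cS\}$ is closed, so that \eqref{eq:pro} and \eqref{eq:wp} have solutions. This is automatic when $\cS$ is polyhedral or compact, and under the rank hypothesis of \cite{LL}. Among the convex constraints in \cite{LL} it can fail only for positive semidefiniteness (see \cite[Example~3.16]{NP}), and then \eqref{eq:pro} may have no minimizer. From now on $p\ne2$, so $s>2$, and implied constants depend only on $p$. We write $\ip{X}{Y}=\tr(X^\tp Y)$ and $\norm{\,\cdot\,}_\F$ for the Frobenius norm. All subproblems are solved exactly.

\section{Smoothing via SVD}\label{sec:smooth}

Besides the H\"older and L\"owner--Heinz inequalities \cite{Bha}, we use three published facts. Mirsky's inequality \cite{Bha} says that $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\norm{X-Y}_\F^2$. Ando's inequality \cite{And} says that
\begin{equation}\label{eq:ando}
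\norm{X^\theta-Y^\theta}_q\le\bigl\lVert\abs{X-Y}^\theta\bigr\rVert_q\qquad\text{for }X,Y\succeq0,\quad 0<\theta\le1,\quad q\ge1.
\end{equation}
The Clarkson--McCarthy inequalities (see \cite{BCL}) say that for arbitrary $X,Y$ and $q\in\{s,s/(s-1)\}$,
\begin{equation}\label{eq:cm}
\Bigl\lVert\frac{X+Y}2\Bigr\rVert_q^s+\Bigl\lVert\frac{X-Y}2\Bigr\rVert_q^s\le\Bigl(\frac{\norm X_q^q+\norm Y_q^q}2\Bigr)^{s/q}.
\end{equation}

\subsection{A trace inequality}

The next lemma is elementary for commuting matrices. It is the step that lets us pass from vectors to matrices.

\begin{lemma}\label{lem:trace}
Let $X,Y$ be symmetric and $\Delta=Y-X$. Then
\[
\tr(\abs Y^{s-2}\Delta^2)\le2\tr(\abs X^{s-2}\Delta^2)+(4s)^{s-2}\norm\Delta_s^s.
\]
\end{lemma}
\begin{proof}
Denote the two traces by $q_Y$ and $q_X$, and let $N=\norm\Delta_s^s$.

Suppose $s\le4$ and put $\theta=(s-2)/2$. Since $Y^2\preceq2(X^2+\Delta^2)$, we have $\abs Y^{s-2}\preceq2^\theta(X^2+\Delta^2)^\theta$. By \eqref{eq:ando},
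\[
\bigl\lVert(X^2+\Delta^2)^\theta-\abs X^{s-2}\bigr\rVert_{s/(s-2)}\le\norm\Delta_s^{s-2}.
\]
H\"older's inequality gives $q_Y\le2^\theta(q_X+N)$, and $2^\theta\le\min\{2,(4s)^{s-2}\}$.

Suppose $s>4$. Take orthonormal eigenbases $Xu_i=x_iu_i$ and $Yv_j=y_jv_j$. Write $E_{ij}=u_i^\tp Ev_j$ for any matrix $E$, and let $c_{ij}=\max(\abs{x_i},\abs{y_j})$. For any function $g$ we have $(g(Y)-g(X))_{ij}=(g(y_j)-g(x_i))u_i^\tp v_j$. The mean value theorem and the Cauchy--Schwarz inequality therefore give
\begin{align*}
q_Y-q_X&\le(s-2)\sum_{i,j}c_{ij}^{s-3}\abs{\Delta_{ij}}\,\abs{(\Delta^2)_{ij}}\\
&\le(s-2)(q_X+q_Y)^{1/2}\bigl[\tr(\abs X^{s-4}\Delta^4)+\tr(\abs Y^{s-4}\Delta^4)\bigr]^{1/2}.
\end{align*}
Let $\Delta w_k=\delta_kw_k$ with $w_k$ orthonormal, and let $\alpha=(s-4)/(s-2)$. By the scalar H\"older inequality,
\[
\tr(\abs X^{s-4}\Delta^4)=\sum_{i,k}(u_i^\tp w_k)^2\bigl(\abs{x_i}^{s-2}\delta_k^2\bigr)^\alpha\bigl(\abs{\delta_k}^s\bigr)^{1-\alpha}\le q_X^\alpha N^{1-\alpha},
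\]
and likewise for $Y$. We may assume $q_Y>2q_X$. Then
\[
\tfrac12q_Y\le2(s-2)\,q_Y^{1-1/(s-2)}N^{1/(s-2)},
\]
so $q_Y\le(4s)^{s-2}N$.
\end{proof}

\subsection{Two-sided bounds}

For $\tau\ge0$ let
\[
\omega_\tau(x)=\max(\abs x,\tau)^{s-2},\qquad\psi_\tau(x)=\int_0^xt\,\omega_\tau(t)\,dt.
\]
Then $\psi_0(x)=\abs x^s/s$, $0\le\psi_\tau-\psi_0\le\tau^s$, and $\omega_\tau\le\psi_\tau''\le(s-1)\omega_\tau$ almost everywhere. For $Z\in\mathbb{R}^{m\times n}$ with thin singular value decomposition $Z=U\diag(\sigma_1,\dots,\sigma_r)V^\tp$, define
\begin{gather*}
f_\tau(Z)=\sum_{i=1}^r\psi_\tau(\sigma_i),\qquad G_\tau(Z)=U\diag\bigl(\psi_\tau'(\sigma_1),\dots,\psi_\tau'(\sigma_r)\bigr)V^\tp,\\
D_\tau(Z',Z)=f_\tau(Z')-f_\tau(Z)-\ip{G_\tau(Z)}{Z'-Z},\\
\norm E_{Z,\tau}^2=\tfrac12\bigl\langle E,\;\omega_\tau\bigl((ZZ^\tp)^{1/2}\bigr)E+E\,\omega_\tau\bigl((Z^\tp Z)^{1/2}\bigr)\bigr\rangle.
\end{gather*}

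\begin{lemma}\label{lem:two}
Let $\Delta=Z'-Z$, $0\le\tau'\le\tau$, and $c\ge\max\{\tau,\sigma_1(Z),\sigma_1(Z')\}$. Then
\begin{gather}
\tfrac12\norm\Delta_{Z,\tau}^2\le D_\tau(Z',Z)\le2s\norm\Delta_{Z,\tau}^2+(4s)^{s-1}\norm\Delta_s^s,\label{eq:two}\\
D_\tau(Z',Z)\ge\max\bigl\{4^{-s}\norm\Delta_s^s,\;\tfrac12\tau^{s-2}\norm\Delta_\F^2\bigr\},\label{eq:grow}\\
D_\tau(Z',Z)-D_{\tau'}(Z',Z)\le\tfrac12\tau^{s-2}\norm\Delta_\F^2,\label{eq:diff}\\
\norm{G_\tau(Z')-G_\tau(Z)}_\F^2\le2sc^{s-2}D_\tau(Z',Z).\label{eq:coco}
\end{gather}
In particular $f_\tau$ is strictly convex, has gradient $G_\tau$, and is $\tau^{s-2}$-strongly convex when $\tau>0$.
\end{lemma}
\begin{proof}
Write $\widehat E=\begin{bsmallmatrix}0&E\\E^\tp&0\end{bsmallmatrix}$, and let $X=\widehat Z$, $Y=\widehat{Z'}$. Then $\tr\psi_\tau(X)=2f_\tau(Z)$, $\psi_\tau'(X)=\widehat{G_\tau(Z)}$, $\tr(\omega_\tau(X)\widehat\Delta^2)=2\norm\Delta_{Z,\tau}^2$, and $\norm{\widehat\Delta}_s^s=2\norm\Delta_s^s$. Take eigenbases as in the last proof and put $\mu_{ij}=\frac12(u_i^\tp v_j)^2$. As in the usual proof of Klein's inequality, $\tr(g(X)h(Y))=2\sum\mu_{ij}g(x_i)h(y_j)$ for all $g,h$. Hence, with
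\[
d_\tau(y,x)=\psi_\tau(y)-\psi_\tau(x)-\psi_\tau'(x)(y-x)=\int_x^y(y-t)\psi_\tau''(t)\,dt,
\]
we have
\begin{align*}
D_\tau(Z',Z)&=\sum\mu_{ij}d_\tau(y_j,x_i),&\norm\Delta_{Z,\tau}^2&=\sum\mu_{ij}\omega_\tau(x_i)(y_j-x_i)^2,\\
\norm\Delta_\F^2&=\sum\mu_{ij}(y_j-x_i)^2,&\norm{G_\tau(Z')-G_\tau(Z)}_\F^2&=\sum\mu_{ij}\bigl(\psi_\tau'(y_j)-\psi_\tau'(x_i)\bigr)^2.
\end{align*}

As a function of $x^2$, $\psi_\tau(x)$ is convex with derivative $\omega_\tau(x)/2$. This gives $d_\tau(y,x)\ge\frac12\omega_\tau(x)(y-x)^2$, and with it the left side of \eqref{eq:two} and the second bound in \eqref{eq:grow}. In the other direction, $d_\tau(y,x)\le\frac{s-1}2(\omega_\tau(x)+\abs y^{s-2})(y-x)^2$, and Lemma~\ref{lem:trace} gives
\[
\sum\mu_{ij}\abs{y_j}^{s-2}(y_j-x_i)^2=\tfrac12\tr(\abs Y^{s-2}\widehat\Delta^2)\le2\norm\Delta_{Z,\tau}^2+(4s)^{s-2}\norm\Delta_s^s.
\]
The right side of \eqref{eq:two} follows.

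By convexity and \eqref{eq:cm},
\[
f_0(Z)+\tfrac12\ip{G_0(Z)}\Delta\le f_0(Z+\Delta/2)\le\tfrac12\bigl(f_0(Z)+f_0(Z')\bigr)-\tfrac1s\norm{\Delta/2}_s^s,
\]
so $D_0(Z',Z)\ge2^{1-s}\norm\Delta_s^s/s$. Also $\psi_\tau''\ge\psi_0''/(s-1)$, so $D_\tau\ge D_0/(s-1)$. Since $s(s-1)\le2^{s+1}$, this proves the first bound in \eqref{eq:grow}. Inequality \eqref{eq:diff} follows from $\psi_\tau''-\psi_{\tau'}''\le\tau^{s-2}$. Finally, for $\abs x,\abs y\le c$,
\[
\tfrac12\bigl(\psi_\tau'(y)-\psi_\tau'(x)\bigr)^2=\int_x^y\bigl(\psi_\tau'(t)-\psi_\tau'(x)\bigr)\psi_\tau''(t)\,dt\le sc^{s-2}d_\tau(y,x),
\]
which gives \eqref{eq:coco}.
\end{proof}

\section{Iterative solution}\label{sec:iter}

We work with \eqref{eq:pro} itself when $p>2$ and with its dual when $p<2$. If $p>2$, let $\varphi$ be $0$ on $\cR$ and $+\infty$ elsewhere. If $p<2$, let $\varphi(Z)=-\inf_{R\in\cR}\ip ZR$. In both cases $\varphi$ is closed, proper, and convex. Since $f_\tau$ is strictly convex and grows superlinearly,
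\[
F_\tau\coloneqq\varphi+f_\tau
\]
has a unique minimizer $Z_\tau$, characterized by $-G_\tau(Z_\tau)\in\partial\varphi(Z_\tau)$. We write $Z_*$ for the minimizer of $F_0$, and assume $0\notin\cR$, as the first step of our algorithm settles the other case.

For $p>2$, $Z_*$ is the optimal residual and $\rho_*=\norm{Z_*}_s$. For $p<2$, the inclusion $-R\in\partial\varphi(Z)$ means that $R$ lies in $\cR$ and minimizes $\ip Z{\cdot\,}$ there. So $G_\tau(Z_\tau)\in\cR$ for every $\tau$. Moreover $\norm{G_0(Z)}_p=\norm Z_s^{s-1}$, and every $R\in\cR$ satisfies $\norm{Z_*}_s\norm R_p\ge\ip{Z_*}{G_0(Z_*)}=\norm{Z_*}_s^s$. Thus
\begin{equation}\label{eq:dual}
\rho_*=\norm{Z_*}_s^{s-1}\qquad\text{if }p<2.
\end{equation}

For $\cW$ as in \eqref{eq:wp} and any matrix $H$, a single weighted projection yields
\begin{equation}\label{eq:prox}
Y_+=\argmin_Y\;\varphi(Y)+\tfrac12\ip Y{\cW Y}-\ip HY
\end{equation}
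together with $\varphi(Y_+)$. For $p>2$, take $A'=A-\cW^{-1}H$ and the exponent $+1$. For $p<2$, take $A'=A+H$ and the exponent $-1$, let $X$ be a solution, and put $R=A-BXC$, $Y_+=\cW^{-1}(H+R)$. Optimality of $X$ says that $R$ minimizes $\ip{Y_+}{\cdot\,}$ on $\cR$. Hence $H-\cW Y_+=-R\in\partial\varphi(Y_+)$ and $\varphi(Y_+)=-\ip{Y_+}R$.

Since $\varphi$ is not available at other points, our iterates are pairs $(Z,z)$ with $z\ge\varphi(Z)$. Define
\[
\gap_\tau(Z,z)\coloneqq z+f_\tau(Z)-F_\tau(Z_\tau)\ge D_\tau(Z,Z_\tau),
\]
where the inequality comes from the optimality condition for $Z_\tau$. By \eqref{eq:grow},
\begin{equation}\label{eq:dist}
\gap_\tau(Z,z)\le\nu\quad\Longrightarrow\quad\norm{Z-Z_\tau}_s\le4\nu^{1/s},\quad\tau^{s-2}\norm{Z-Z_\tau}_\F^2\le2\nu.
\end{equation}
We alternate between two tasks:
\begin{enumerate}[\upshape(a)]
\item\label{it:a} for fixed $\tau$, halve the gap repeatedly until it is at most $\tau^s$;
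\item\label{it:b} halve $\tau$ and bound the new gap.
\end{enumerate}

For \eqref{it:a} we use the model
\[
M_Z(Y)=\varphi(Y)+f_\tau(Z)+\ip{G_\tau(Z)}{Y-Z}+\tfrac12\norm{Y-Z}_{Z,\tau}^2,
\]
which satisfies $M_Z\le F_\tau$ by \eqref{eq:two}. Its minimizer may be too far from $Z$ to be useful, so we minimize $\Psi+M_Z$, where $\Psi$ records earlier unsuccessful attempts. The details are in Algorithm~\ref{algo:half}. Up to a positive factor and an additive constant, $\Psi+M_Z$ always has the form in \eqref{eq:prox}. Each pass through the loop thus costs one weighted projection, and $\Psi$ is stored as three matrices and a counter.

\begin{algorithm}[htb]
\caption{Halving the gap}\label{algo:half}
\begin{algorithmic}[1]
\Require $\tau>0$, $\nu\ge\tau^s$, a pair $(Z,z)$ with $\gap_\tau(Z,z)\le\nu$;
\State set $d=\nu/\tau^s$, $T=\lceil d^\gamma\rceil$, $w=\tau^{s-2}d^\gamma/72$, $\Psi=w\norm{\,\cdot-Z}_\F^2$;
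\While{fewer than $T$ null steps have been taken}
\State compute $Y_+=\argmin(\Psi+M_Z)$;
\State set $\Delta=Y_+-Z$, $h=\norm\Delta_s$, $\delta=z+f_\tau(Z)-M_Z(Y_+)$;
\If{$\delta>\nu/4+wh^2/2$}\Comment{serious step}
\State set $t=\min\{1,(\delta/(2h^s))^{1/(s-1)}\}$, with $t=1$ if $h=0$, and $\theta=t/(4s)$;
\State replace $(Z,z)$ by $(1-\theta)(Z,z)+\theta(Y_+,\varphi(Y_+))$;
\Else\Comment{null step}
\State add $M_Z+w\norm{\,\cdot-Z}_{\Delta/h,0}^2$ to $\Psi$, omitting the second term if $h=0$;
\EndIf
\EndWhile
\Ensure $(Z,z)$.
\end{algorithmic}
\end{algorithm}

For \eqref{it:b} we need a soft count of the singular values of size about $\tau$. Let
\[
\xi(x)=\max\{0,\min(x,2-x)\},\qquad N_\tau(Z)^2=\sum_{i=1}^r\xi\bigl(\sigma_i(Z)/\tau\bigr)^2,
\]
with $N_\tau(Z)\ge0$. The cost of halving $\tau$ will be governed by $N_\tau(Z_*)^2$ rather than by $r$. A singular value contributes appreciably to this count for only a few values of $\tau$, which is why \eqref{eq:count} has $L^{1-\gamma}$ in place of $L$. Algorithm~\ref{algo:main} is the full method. When $p>2$, the iterate $Z$ is a convex combination of residuals of weighted projections, and we keep the same combination $X\in\cS$ of their solutions.

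\begin{algorithm}[htb]
\caption{Generalized nearness in the Schatten $p$-norm}\label{algo:main}
\begin{algorithmic}[1]
\Require $A$, $B$, $C$, $\cS$, $p$;
\State minimize $\norm{A-BXC}_\F$ over $\cS$ and let $R$ be the residual; if $R=0$, output $X$ and stop;
\State if $p>2$, set $\tau=\sigma_1(R)$, $Z=R$, $z=0$;
\State if $p<2$, set $\tau=\sigma_1(R)^{1/(s-1)}$, $Z=\tau^{2-s}R$, $z=-\ip ZR$;
\Loop
\State if $p>2$, output the stored $X\in\cS$ with $A-BXC=Z$;
\State if $p<2$, output a minimizer $X\in\cS$ of $\norm{A-G_\tau(Z)-BXC}_\F$;
\State set $\nu=2^s\tau^s(N_\tau(Z)+2)^2$, and then halve $\tau$;
\State while $\nu>\tau^s$, update $(Z,z)$ by Algorithm~\ref{algo:half} and halve $\nu$;
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Convergence theorems}

\begin{lemma}\label{lem:half}
Algorithm~\ref{algo:half} stops after at most $2400\,s\,d^\gamma$ weighted projections, and its output satisfies $\gap_\tau(Z,z)\le\nu/2$.
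\end{lemma}
\begin{proof}
The argument applies to any closed proper convex $\varphi$. Dividing matrices and $\tau$ by $\nu^{1/s}$ and function values by $\nu$, we may assume $\nu=1$. Then $\tau^{s-2}=d^{-(s-2)/s}$, and the definition of $\gamma$ gives
\begin{equation}\label{eq:w}
w=\tfrac1{72}d^{-2\gamma(s-1)/s}\le\tfrac1{72}.
\end{equation}

Consider a serious step. We have $2s\theta^2\le\theta/2$, so by \eqref{eq:two} the change in $z+f_\tau(Z)$ is at most
\[
\theta\bigl(\varphi(Y_+)-z+\ip{G_\tau(Z)}\Delta+\tfrac12\norm\Delta_{Z,\tau}^2\bigr)+(4s)^{s-1}\theta^sh^s=-\theta\delta+\theta t^{s-1}h^s\le-\frac{t\delta}{8s}.
\]
The test in line~5 gives $\delta>1/4$ and $\delta\ge h\sqrt{w/2}$. If $t=1$, then $t\delta>1/4$. Otherwise \eqref{eq:w} gives
\[
t\delta=2^{-1/(s-1)}(\delta/h)^{s/(s-1)}\ge d^{-\gamma}/288.
\]
So each serious step lowers the gap by at least $d^{-\gamma}/(2304s)$. Null steps leave the gap unchanged. It therefore stays in $[0,1]$, and the number of steps is at most $2304sd^\gamma+T\le2400sd^\gamma$.

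Consider a null step, and let $\Psi'$ be the updated function. Suppose $h>0$. The seminorm $[E]\coloneqq\norm E_{\Delta/h,0}$ satisfies $[\Delta]=h$ and, by H\"older's inequality, $[E]\le\norm E_s\le\norm E_\F$. As $\Psi+M_Z$ is $2w$-strongly convex, every $Y$ satisfies
\begin{align*}
\Psi'(Y)&\ge\Psi(Y_+)+M_Z(Y_+)+w[Y-Y_+]^2+w[Y-Z]^2\\
&\ge\min\Psi+M_Z(Y_+)+wh^2/2\;\ge\;\min\Psi+z+f_\tau(Z)-1/4.
\end{align*}
On the other hand, $M_Z\le F_\tau$ and \eqref{eq:dist} give
\[
\Psi'(Z_\tau)\le\Psi(Z_\tau)+F_\tau(Z_\tau)+16w.
\]
Both conclusions also hold when $h=0$, with the zero seminorm. Thus the nonnegative quantity $\Psi(Z_\tau)-\min\Psi$ drops by at least $g-1/4-16w$ in every null step, where $g$ is the final gap. By \eqref{eq:dist} it starts at no more than $2w\tau^{2-s}=d^\gamma/36\le T/36$. Hence $g\le1/4+16/72+1/36=1/2$.
\end{proof}

\begin{lemma}\label{lem:cont}
Suppose $\tau>0$ and $\gap_\tau(Z,z)\le\tau^s$. Then
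\[
\gap_{\tau/2}(Z,z)\le2^s\tau^s(N_\tau(Z)+2)^2,\qquad N_\tau(Z)\le2N_\tau(Z_*)+2.
\]
\end{lemma}
\begin{proof}
By Mirsky's inequality, $N_\tau$ is $(1/\tau)$-Lipschitz in the Frobenius norm. By \eqref{eq:dist}, $\norm{Z-Z_\tau}_\F\le\sqrt2\tau$. For $0\le\tau'\le\tau$, the difference $\psi_\tau'(x)-\psi_{\tau'}'(x)$ vanishes for $x\ge\tau$ and lies in $[0,\tau^{s-2}x]$ for $0\le x\le\tau$. So for every $Y$,
\begin{equation}\label{eq:gd}
\norm{G_\tau(Y)-G_{\tau'}(Y)}_\F\le\tau^{s-1}N_\tau(Y).
\end{equation}

The matrix $G_\tau(Z_*)-G_0(Z_*)$ is a subgradient of $F_\tau$ at $Z_*$. Strong convexity and \eqref{eq:gd} give $\norm{Z_\tau-Z_*}_\F\le\tau N_\tau(Z_*)$, and the second claim follows from the Lipschitz bound.

For the first claim, put $N=N_\tau(Z)$ and $g=f_\tau-f_{\tau/2}$. Then
\[
\gap_{\tau/2}(Z,z)=\gap_\tau(Z,z)+\bigl[g(Z_\tau)-g(Z)\bigr]+\bigl[F_{\tau/2}(Z_\tau)-\min F_{\tau/2}\bigr].
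\]
The first bracket is at most $(\sqrt2N+1)\tau^s$ by \eqref{eq:gd} and \eqref{eq:diff}. The function $F_{\tau/2}$ is $(\tau/2)^{s-2}$-strongly convex. At $Z_\tau$ it has the subgradient $G_{\tau/2}(Z_\tau)-G_\tau(Z_\tau)$, of Frobenius norm at most $\tau^{s-1}(N+\sqrt2)$. So the second bracket is at most $2^{s-3}\tau^s(N+\sqrt2)^2$. The total is at most $(1+2^{s-3})\tau^s(N+\sqrt2)^2$, which implies the claim.
\end{proof}

\begin{theorem}[Linear convergence]\label{thm:lin}
Let $1<p<\infty$, $p\ne2$. There is a constant $C_p$ such that, for all $A,B,C,\cS$ with $\cR$ closed and all $0<\varepsilon\le1/2$, Algorithm~\ref{algo:main} outputs within
\[
C_p\bigl(r^\gamma\log^{1-\gamma}(1/\varepsilon)+\log(1/\varepsilon)\bigr)
\]
weighted projections a matrix $X\in\cS$ with $\norm{A-BXC}_p\le(1+\varepsilon)\rho_*$. All later outputs satisfy the same inequality.
\end{theorem}
\begin{proof}
We may assume that $R\ne0$ in line~1. This $R$ minimizes $\ip R{\cdot\,}$ on $\cR$. The initial pair has $\sigma_1(Z)=\tau$, hence $G_\tau(Z)=\tau^{s-2}Z$. It follows in both cases that $-G_\tau(Z)\in\partial\varphi(Z)$ and $z=\varphi(Z)$, so the initial gap is zero. By Lemmas~\ref{lem:half} and \ref{lem:cont}, every pass through the loop begins with $\gap_\tau(Z,z)\le\tau^s$.

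We first bound the error of an output. Put
\[
\zeta=\norm{Z_*}_s,\qquad\bar\tau=r^{-1/s}\zeta,\qquad\beta=\tau/\bar\tau.
\]
We have $F_0(Z_\tau)\le F_\tau(Z_\tau)\le F_\tau(Z_*)\le F_0(Z_*)+r\tau^s$. Two applications of \eqref{eq:dist} give
\[
\norm{Z_\tau-Z_*}_s\le4\beta\zeta,\qquad\norm{Z-Z_\tau}_s\le4\tau\le4\beta\zeta.
\]
For $p>2$ the output residual is $Z$, of norm at most $(1+8\beta)\rho_*$. For $p<2$ suppose $\beta\le1$. Since $0\le\psi_\tau'-\psi_0'\le\tau^{s-1}$ on $[0,\infty)$ and $1/p=(s-1)/s$,
\[
\norm{G_\tau(Z_\tau)}_p\le\norm{Z_\tau}_s^{s-1}+r^{1/p}\tau^{s-1}\le\bigl((1+4\beta)^{s-1}+\beta^{s-1}\bigr)\zeta^{s-1}.
\]
The output residual $R'$ is the Frobenius projection of $G_\tau(Z)$ onto $\cR$, and $G_\tau(Z_\tau)\in\cR$. Projections are nonexpansive, so \eqref{eq:coco} with $c=9\zeta$ gives
\[
\norm{R'-G_\tau(Z_\tau)}_p\le\sqrt r\,\norm{G_\tau(Z)-G_\tau(Z_\tau)}_\F\le\bigl(2s\,9^{s-2}\beta^s\bigr)^{1/2}\zeta^{s-1}.
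\]
In view of \eqref{eq:dual}, the relative error is $O(\beta)$ in both cases. So there is a $c_0\in(0,1]$, depending only on $p$, such that every output with $\tau\le c_0\varepsilon\bar\tau$ has the required accuracy.

It remains to count the work in the passes that begin with $\tau>c_0\varepsilon\bar\tau$. In such a pass, the first call to Algorithm~\ref{algo:half} has $d\le4^s(2N_\tau(Z_*)+4)^2$ by Lemma~\ref{lem:cont}, and $d$ is halved from call to call. By Lemma~\ref{lem:half}, the pass costs
\begin{equation}\label{eq:pass}
O\bigl(1+N_\tau(Z_*)^{2\gamma}\bigr)
\end{equation}
weighted projections.

The initial $\tau$ is at most $\sqrt r\,\bar\tau$. Indeed, for $p>2$ it is at most $\norm R_\F\le\norm{Z_*}_\F\le\sqrt r\,\bar\tau$. For $p<2$ it satisfies $\tau^{s-1}\le\norm R_\F\le\rho_*$, so $\tau\le\zeta\le\sqrt r\,\bar\tau$. Also $N_\tau(Z_*)\le\norm{Z_*}_\F/\tau\le\sqrt r\,\bar\tau/\tau$. Hence \eqref{eq:pass} is $O(r^\gamma(\bar\tau/\tau)^{2\gamma})$, and the passes with $\tau\ge\bar\tau$ cost $O(r^\gamma)$ in total.

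There are $J=O(L)$ passes with $c_0\varepsilon\bar\tau<\tau<\bar\tau$. For fixed $\sigma\ge0$, the sum of $\xi(\sigma/\tau)^2$ over all values of $\tau$ is at most $4+1+\frac14+\dots<6$. Therefore $\sum_\tau N_\tau(Z_*)^2\le6r$. By concavity of $x\mapsto x^\gamma$, these $J$ passes cost $O(J+J^{1-\gamma}r^\gamma)$.
\end{proof}

As in \cite{LL}, the iterates themselves also converge linearly.

\begin{corollary}\label{cor:rate}
Let $X_*$ solve \eqref{eq:pro}, and let $X_k$ be the latest output after $k\ge2C_pr^\gamma$ weighted projections. Put
\[
\varepsilon_k=\exp\Bigl(-\min\Bigl\{\frac k{2C_p},\Bigl(\frac k{2C_pr^\gamma}\Bigr)^{1/(1-\gamma)}\Bigr\}\Bigr)\le\exp\Bigl(-\frac k{2C_pr^\gamma}\Bigr).
\]
Then $\norm{A-BX_kC}_p\le(1+\varepsilon_k)\rho_*$ and $\norm{B(X_k-X_*)C}_p\le4\varepsilon_k^{1/s}\rho_*$. If $B$ has full column rank and $C$ has full row rank, then also
\[
\norm{X_k-X_*}_p\le\frac{4\varepsilon_k^{1/s}\rho_*}{\sigma_{\min}(B)\sigma_{\min}(C)}.
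\]
\end{corollary}
\begin{proof}
The first bound is Theorem~\ref{thm:lin}. The midpoint of the residuals of $X_k$ and $X_*$ lies in $\cR$, so \eqref{eq:cm} gives
\[
\norm{B(X_k-X_*)C/2}_p^s\le\bigl((1+\varepsilon_k)^s-1\bigr)\rho_*^s\le2^s\varepsilon_k\rho_*^s.
\]
For the last bound, multiply by the pseudoinverses of $B$ and $C$.
\end{proof}

\section{Lower bounds}\label{sec:low}

In this section $m=n=r$, $A=0$, and $B=C=I$, so the task is to minimize $\norm X_p$ over $\cS$. A \emph{query} consists of a matrix $Y$ and any positive definite self-adjoint operator $\cH$ on $\mathbb{R}^{r\times r}$. Its answer is the minimizer of $\ip{X-Y}{\cH(X-Y)}$ over $\cS$. Weighted projections are special cases. A deterministic method sees $\cS$ only through its adaptively chosen queries, and its other computations are unrestricted. We call it \emph{$\varepsilon$-accurate with $k$ queries} if, for every nonempty polyhedron $\cS$, it returns after $k$ queries an $X\in\cS$ with $\norm X_p\le(1+\varepsilon)\rho_*$. Necessarily $k\ge1$.

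Fix such a method. We will build two polyhedra that it cannot tell apart. They are described by pairwise orthogonal matrices $V_0,U_1,E_1,\dots,U_k,E_k$ with $U_1\ne0$. Put
\[
V_j=V_0+2\sum_{i<j}U_i+U_j+E_j\quad(1\le j\le k),\qquad V_{k+1}=V_0+2\sum_{i\le k}U_i,
\]
and
\[
\cS_j=\begin{cases}\conv\{V_1,\dots,V_j\}&\text{if }p>2,\\ \{X:\ip{V_i}X\ge1,\ i=1,\dots,j\}&\text{if }p<2.\end{cases}
\]
The sets in the second case are nonempty because they contain a multiple of $U_1$.

The matrix $V_0$ is fixed at the outset, while $U_j,E_j$ are chosen after the $j$th query $(Y,\cH)$ is seen. Let $(\cK_j,H_j)=(\cH,-\cH Y)$ if $p>2$ and $(\cK_j,H_j)=(\cH^{-1},Y)$ if $p<2$. Let $\mathcal L_j$ be the orthogonal complement of
\[
H_j,\qquad\cK_jV_0,\qquad\cK_jU_i,\ \cK_jE_i,\ \Gamma_i\quad(i<j),
\]
a subspace of codimension at most $3k$. We require that
\begin{equation}\label{eq:adv}
U_j,E_j\in\mathcal L_j,\qquad\ip{U_j}{\cK_jU_j}\ge\ip{E_j}{\cK_jE_j}.
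\end{equation}
We then return the answer $X_j$ that is correct for $\cS_j$, and define $\Gamma_j=\cH(X_j-Y)$ if $p>2$ and $\Gamma_j=X_j$ if $p<2$.

\begin{lemma}\label{lem:adv}
Suppose \eqref{eq:adv} holds for $j=1,\dots,k$. Let $a$ and $b$ be the minima of $\norm V_s^s$ over $\conv\{V_1,\dots,V_k\}$ and $\conv\{V_1,\dots,V_{k+1}\}$ respectively. Then $(1+\varepsilon)^s\ge a/b$.
\end{lemma}
\begin{proof}
There are $\theta_1,\dots,\theta_j\ge0$ with $\Gamma_j=H_j+\cK_j\sum_{i=1}^j\theta_iV_i$. They are convex coefficients if $p>2$ and Lagrange multipliers if $p<2$. For $l>j$, the difference $V_l-V_j$ equals $U_j-E_j$ plus a combination of later $U_i,E_i$, and these are orthogonal to $\Gamma_j$. By \eqref{eq:adv},
\[
\ip{\Gamma_j}{V_l-V_j}=\ip{\Gamma_j}{U_j-E_j}=\theta_j\ip{\cK_j(U_j+E_j)}{U_j-E_j}\ge0.
\]
If $p>2$, this gives $\ip{\Gamma_j}{V_l-X_j}\ge\ip{\Gamma_j}{V_j-X_j}\ge0$, so $X_j$ remains optimal when the later vertices are added. If $p<2$, it gives $\ip{V_l}{X_j}\ge1$, so $X_j$ satisfies the later constraints. In both cases all $k$ answers are correct for both $\cS_k$ and $\cS_{k+1}$. The method thus returns the same matrix for the two sets, and this matrix lies in both.

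If $p>2$, the optimal values over $\cS_k$ and $\cS_{k+1}$ are $a^{1/s}$ and $b^{1/s}$. If $p<2$, they are $a^{-1/s}$ and $b^{-1/s}$, because the minimax theorem gives
\[
\max_{\norm X_p\le1}\;\min_{1\le i\le j}\ip{V_i}X=\min\bigl\{\norm V_s:V\in\conv\{V_1,\dots,V_j\}\bigr\}.
\]
The norm of the output is at least the larger optimal value and at most $1+\varepsilon$ times the smaller.
\end{proof}

\begin{theorem}[Optimality]\label{thm:low}
Let $1<p<\infty$, $p\ne2$. There is a $c_p>0$ such that, for $0<\varepsilon\le1/2$, every deterministic method that is $\varepsilon$-accurate with $k$ queries has
\[
k\ge c_p\min\bigl\{r,\;r^\gamma\log^{1-\gamma}(1/\varepsilon)\bigr\}.
\]
Consequently, for $e^{-r}\le\varepsilon\le1/2$, the least possible $k$ is $\Theta\bigl(r^\gamma\log^{1-\gamma}(1/\varepsilon)\bigr)$, and Algorithm~\ref{algo:main} attains this order.
\end{theorem}
\begin{proof}
Put $d=\lfloor r/k\rfloor-4$ and $\ell=\lfloor d^{1/2-1/s}/4\rfloor$. We may assume that $r/k$ exceeds a large constant depending on $p$. Then $d$ is positive, $\ell\ge4$, and $\ell\ge(r/k)^{1/2-1/s}/12$.

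At the $j$th query we pick, one after another, $d+1$ matrices $xy^\tp\in\mathcal L_j$. Each $x$ is a unit vector orthogonal to all the $x$'s picked so far, including those of earlier queries, and likewise for $y$. This is possible because, once $x$ is chosen, $y$ is subject to fewer than $k(d+1)+3k\le r$ homogeneous linear conditions. Let $E_j$ be the one of these $d+1$ matrices that minimizes $\ip E{\cK_jE}$. Let $U_j$ be $d^{-1/2}$ times a signed sum of the other $d$. The average of $\ip{U_j}{\cK_jU_j}$ over all signs is the average of $\ip E{\cK_jE}$ over those $d$ matrices, so some choice of signs satisfies \eqref{eq:adv}. We take $V_0=0$.

Let $V=\sum_{j=1}^{k+1}\theta_jV_j$ be a convex combination and put $t_i=\sum_{j>i}\theta_j$. The coefficients of $E_i$ and $U_i$ in $V$ are $t_{i-1}-t_i$ and $t_{i-1}+t_i$. By orthogonality of the singular vectors,
\begin{equation}\label{eq:chain}
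\norm V_s^s=\sum_{i=1}^k\bigl[(t_{i-1}-t_i)^s+\eta(t_{i-1}+t_i)^s\bigr],\qquad\eta=d^{1-s/2}\le(4\ell)^{-s}.
\end{equation}
Keep $\eta$ fixed. For $j\ge1$, let $b_j$ be the minimum of the sum in \eqref{eq:chain} with $j$ terms over $1=t_0\ge\dots\ge t_j\ge0$, and let $a_j$ be the minimum under the extra condition $t_j=0$. Lemma~\ref{lem:adv} gives $(1+\varepsilon)^s\ge a_k/b_k$.

Convexity gives $a_j\ge j^{1-s}$. For $j\le\ell$, taking all $t_i=1$ gives $b_j\le j(2\ell)^{-s}\le2^{-s}j^{1-s}$. Since $\varepsilon<1$, we conclude that $k>\ell$. We also obtain $a_\ell-b_\ell\ge\frac34\ell^{1-s}$. For $j\ge\ell$, taking $t_i=\max(1-i/\ell,0)$ gives
\[
b_j\le a_j\le\ell^{1-s}+\ell(2\ell)^{-s}\le\tfrac54\ell^{1-s}.
\]
By homogeneity, $a_{j+1}=\Phi(a_j)$ and $b_{j+1}=\Phi(b_j)$, where
\[
\Phi(c)=\min_{0\le t\le1}\;(1-t)^s+\eta(1+t)^s+ct^s.
\]
Let $j\ge\ell$ and let $t$ attain $\Phi(a_j)$. The derivative of the minimand is positive at $1$, so $t<1$ and the derivative at $t$ is nonnegative. Thus
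\[
(1-t)^{s-1}\le2^{s-1}\eta+a_j\le2\ell^{1-s},
\]
and $t\ge1-2/\ell\ge e^{-4/\ell}$. Using the same $t$ to bound $\Phi(b_j)$ from above, we get
\[
a_{j+1}-b_{j+1}\ge t^s(a_j-b_j)\ge e^{-4s/\ell}(a_j-b_j).
\]
It follows that
\[
1+2^s\varepsilon\ge(1+\varepsilon)^s\ge a_k/b_k\ge1+\tfrac12e^{-4sk/\ell}.
\]
As $k>\ell$, this yields $L\le(s+1)\log2+4sk/\ell\le6sk/\ell$. Hence $k^{3/2-1/s}\ge r^{1/2-1/s}L/(72s)$, and raising this to the power $2s/(3s-2)=1-\gamma$ gives the lower bound. The last statement follows from Theorem~\ref{thm:lin}, since $L\le r^\gamma L^{1-\gamma}\le r$ when $L\le r$.
\end{proof}

When $B=C=I$, a Frobenius instance of \eqref{eq:pro} with a new matrix $A$ is a query with $\cH$ the identity. The same construction shows that such queries give only a sublinear rate in the worst case until their number is comparable to $r$.

\begin{theorem}[Necessity of weights]\label{thm:unw}
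Let $1<p<\infty$, $p\ne2$, and $0<\varepsilon\le1/2$. If a deterministic method is $\varepsilon$-accurate with $k$ queries and always takes $\cH$ to be the identity, then $k=\Omega\bigl(\min\{r,\varepsilon^{-(s-2)/(s+2)}\}\bigr)$.
\end{theorem}
\begin{proof}
Assume $k\le r/6$, and define $\lambda>0$ by $\lambda^{s-2}=2^{-s-1}k^{-2}$. Take $V_0=x_0y_0^\tp$, $E_j=\lambda x_0y_j^\tp$, and $U_j=\lambda x_j\widetilde y_j^{\,\tp}$. Here $x_0,\dots,x_k$ are orthonormal, and $y_0,y_1,\widetilde y_1,\dots,y_k,\widetilde y_k$ are chosen orthonormal with $E_j,U_j\in\mathcal L_j$. Each choice involves at most $5k<r$ homogeneous linear conditions. Since $\cK_j$ is the identity, \eqref{eq:adv} holds.

A convex combination $V=\sum_{j=1}^k\theta_jV_j$ satisfies $\norm V_s^2\ge\norm{x_0^\tp V}_\F^2\ge1+\lambda^2/k$. So $a\ge1+\lambda^2/k$. On the other hand,
\[
b\le\norm{V_{k+1}}_s^s=1+k(2\lambda)^s=1+\lambda^2/(2k).
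\]
Lemma~\ref{lem:adv} now gives $2^s\varepsilon\ge\lambda^2/(4k)=\Omega(k^{-(s+2)/(s-2)})$.
\end{proof}

\section{Computing weighted projections}\label{sec:proj}

Apart from the weighted projection, a step of our algorithm needs a bounded number of matrix products and singular value or symmetric eigenvalue decompositions. As is customary, we charge $O(n^3)$ for each of these on $n\times n$ matrices. Diagonalizing $P=U\diag(\alpha_i)U^\tp$ and $Q=V\diag(\beta_j)V^\tp$ turns \eqref{eq:wp} into
\begin{equation}\label{eq:entry}
\min_{X\in\cS}\;\sum_{i,j}w_{ij}\bigl(U^\tp(A'-BXC)V\bigr)_{ij}^2,\qquad w_{ij}=(\alpha_i+\beta_j)^{\pm1}.
\end{equation}
This is a linear least squares problem for the symmetry, product, and prescribed eigenvector constraints of \cite{LL}. It is a convex quadratic program for nonnegative, stochastic, and doubly stochastic matrices. Two situations allow more to be said.

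Suppose first that $p>2$, $A$ is symmetric, $C=B^\tp$, and $\cS$ consists of symmetric matrices, for instance correlation matrices. Then all iterates and all $A'$ are symmetric, and $P=Q$. The objective in \eqref{eq:wp} becomes $2\norm{P^{1/2}A'-(P^{1/2}B)XC}_\F^2$, so every step is a Frobenius problem of exactly the form studied in \cite{LL}.

Suppose next that $A,B,C\in\mathbb{R}^{n\times n}$ are arbitrary and that $\cS$ is the space of Toeplitz, Hankel, or circulant matrices. A circulant is diagonalized by the Fourier matrix, a Toeplitz matrix is the leading block of a circulant of order $2n-1$, and reversing columns turns Toeplitz into Hankel. So in each case $\cS$ is parametrized by
\[
X=\sum_{k=1}^Nz_kg_kh_k^\tp,\qquad z=\Omega x,\quad x\in\mathbb{R}^N,
\]
with $N\le2n-1$ and fixed $g_k,h_k\in\mathbb{C}^n$, $\Omega\in\mathbb{C}^{N\times N}$. Let $u_k=U^\tp Bg_k$ and $v_k=V^\tp C^\tp h_k$. As a function of $z$, the quadratic part of \eqref{eq:entry} has the Hermitian matrix with entries
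\[
\sum_{i,j}\bigl(\overline{u_{ki}}\,u_{li}\bigr)\,w_{ij}\,\bigl(\overline{v_{kj}}\,v_{lj}\bigr),\qquad k,l=1,\dots,N.
\]
Each entry needs one product of $(w_{ij})$ with a vector. For the exponent $+1$ this matrix has rank at most two, and the product takes $O(n)$ operations. For the exponent $-1$ it is a Cauchy matrix, and the product takes $O(n\log^2n)$ arithmetic operations \cite{Ger}. Forming the linear part, changing variables to $x$, and solving the normal equations take a further $O(n^3)$. With $w_{ij}=1$, this solves the Frobenius problem directly for $B$ and $C$ of any rank. Together with Theorem~\ref{thm:lin} it gives the following.

\begin{corollary}
Let $A,B,C\in\mathbb{R}^{n\times n}$ and let $\cS$ be the space of Toeplitz, Hankel, or circulant matrices. For $2<p<\infty$, problem \eqref{eq:pro} can be solved to relative error $\varepsilon\le1/2$ in
\[
O\bigl(n^{3+\gamma}\log^{1-\gamma}(1/\varepsilon)+n^3\log(1/\varepsilon)\bigr)
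\]
operations in exact arithmetic. For $1<p<2$ the same holds with an extra factor $\log^2n$.
\end{corollary}

\section{Conclusion}

Linear convergence for generalized matrix nearness needs neither the Frobenius norm nor full rank data, provided that the least squares subproblems may be reweighted. For $1<p<\infty$, $p\ne2$, and $e^{-r}\le\varepsilon\le1/2$, the number of subproblems that a deterministic method requires is determined here up to a constant depending on $p$. The upper bound does not extend to $p=1$ or $p=\infty$, where its constant blows up. The lower bound is a worst case over polyhedra: it does not cover randomized methods, and it leaves room for faster methods tailored to a particular $\cS$. We have not optimized the constants or analyzed rounding errors and inexact subproblems.

\begin{thebibliography}{99}

\bibitem{AKPS} D.~Adil, R.~Kyng, R.~Peng, and S.~Sachdeva. Iterative refinement for $\ell_p$-norm regression. In \emph{Proc.\ SODA}, 2019. See also: Fast algorithms for $\ell_p$-regression. \emph{J.\ ACM}, 71, 2024.

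\bibitem{And} T.~Ando. Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. \emph{Math.\ Z.}, 197:403--409, 1988.

\bibitem{BCL} K.~Ball, E.~A. Carlen, and E.~H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent.\ Math.}, 115:463--482, 1994.

\bibitem{Bha} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BCLL} S.~Bubeck, M.~B. Cohen, Y.~T. Lee, and Y.~Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. In \emph{Proc.\ STOC}, 2018.

\bibitem{CKMST} P.~Christiano, J.~A. Kelner, A.~Madry, D.~A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In \emph{Proc.\ STOC}, 2011.

\bibitem{ENV} A.~Ene, T.~D. Nguyen, and A.~Vladu. Improved $\ell_p$ regression via iteratively reweighted least squares. Preprint, 2025.

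\bibitem{Ger} A.~Gerasoulis. A fast algorithm for the multiplication of generalized Hilbert matrices with vectors. \emph{Math.\ Comp.}, 50:179--188, 1988.

\bibitem{GB} P.~Giselsson and S.~Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans.\ Automat.\ Control}, 62:532--544, 2017.

\bibitem{JLS} A.~Jambulapati, Y.~P. Liu, and A.~Sidford. Improved iteration complexities for overconstrained $p$-norm regression. In \emph{Proc.\ STOC}, 2022.

\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J.\ Comput.\ System Sci.}, 71:291--307, 2005.

\bibitem{Kiw} K.~C. Kiwiel. \emph{Methods of Descent for Nondifferentiable Optimization}. Springer, 1985.

\bibitem{KMS} C.~K\"ummerle, T.~Masak, and D.~St\"oger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

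\bibitem{KS} C.~K\"ummerle and J.~Sigl. Harmonic mean iteratively reweighted least squares for low-rank matrix recovery. \emph{J.\ Mach.\ Learn.\ Res.}, 19, 2018.

\bibitem{LL} Z.~Li and L.-H. Lim. Generalized matrix nearness problems. \emph{SIAM J.\ Matrix Anal.\ Appl.}, 44(4):1709--1730, 2023. arXiv:2209.14954.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{NP} V.~Noferini and F.~Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.

\bibitem{WLL} R.~T. Wang, C.-K. Li, and L.-H. Lim. Generalized matrix nearness problems II. arXiv:2605.30181, 2026.

\end{thebibliography}

\end{document}
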